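# The Dimension of Query Spaces and the Learnability of Halfspaces with Orthogonal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brodag, Herbold and Waack [*RAIRO-Theor. Inf. Appl.* **48** (2014) 209–245] showed that statistical query (SQ) algorithms tolerate observation-dependent classification noise if the noise rate is orthogonal to their query space. We ask how many orthogonality constraints are needed before any efficient algorithm can learn halfspaces over $\{0,1\}^N$. We show that for every query space of dimension at most $2^{cN}$, learning halfspaces with bounded noise orthogonal to that space is as hard as learning them with arbitrary bounded (Massart) noise. If the learner has to tolerate a violation of orthogonality by $2^{-N^\beta}$, the same holds up to dimension $2^{N-3N^\beta}$, whereas dimension $2^N$ permits efficient learning. The reduction also determines the sample length of efficient learners, assuming that sparse noisy parities are hard. For polynomial weight $W$, every query space of dimension $2^{N^{o(1)}}$ requires $W^{2-o(1)}$ examples, and orthogonality to the $N$ coordinates already makes $O(W^2\log N)$ examples sufficient. For SQ algorithms, the corresponding lower bounds are unconditional.

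**Mathematics Subject Classification.** 68Q32, 68Q17.

**Keywords and phrases.** PAC learning, orthogonal noise, Massart noise, statistical queries, halfspaces.

## 1. Introduction and overview

In Valiant's PAC model [26], a learner has to approximate an unknown target concept $g$ from independent copies of a pair $(X,Y)$, whatever the distribution of the observation $X$. Classification noise is described by the noise rate
$$\nu(x):=\mathbb P\,(Y\ne g(X)\mid X=x).$$
In this paper the targets are halfspaces over $\{0,1\}^N$, and the noise is *$\eta$-bounded*: $\nu(x)\le\eta<1/2$ for all $x$.

Angluin and Laird [2] studied constant noise rates, and Decatur [11] allowed one constant for each class. Both kinds of noise are tolerated by algorithms in the SQ model of Kearns [18]. Halfspaces have polynomial time SQ learners [4, 15], so they are efficiently learnable in both cases.

Arbitrary $\eta$-bounded noise, also called Massart noise [19], behaves differently. For fixed $\eta$ and fixed error, empirical risk minimization still needs only $O(N)$ examples, and a risk close to $\eta$ can be reached efficiently [12]. Approximating the target, however, is hard for SQ algorithms [7, 13, 20], and hard for all algorithms under a lattice assumption [14].

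Brodag, Herbold and Waack [6] introduced a scale of models between these extremes. Given a set $\mathcal Q$ of query functions, they require that within each class the noise rate be uncorrelated with all members of $\mathcal Q$. They proved that such noise is tolerated by PAC + SQ learners with query space $\mathcal Q$. These are algorithms that read noisy examples and also make noise-free statistical queries from $\mathcal Q$. Each dimension of the span of $\mathcal Q$ is one linear constraint on the noise in each class. Dimension $1$ gives Massart noise, and dimension $2^N$ gives class-conditional constant noise. This suggests the following question.

*At which dimension do halfspaces become efficiently learnable, if both the query space and the algorithm may be chosen freely?*

The closest result we know of is due to Daniely and Feldman [10]. They showed that an SQ learner for halfspaces whose label-dependent queries are fixed in advance needs exponentially many queries or exponentially fine accuracy. That bound rests on the learner having no other information about the labels. In the model of [6], the learner sees individual noisy labels, and these determine the target. Conversely, the hardness results for Massart noise choose the noise freely and do not make it orthogonal to a prescribed space.

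Our first contribution is an unconditional reduction (Theorem 6.1). A learner for noise that is exactly orthogonal to *any* query space of dimension at most $2^{cN}$, where $c>0$ is an absolute constant, yields a learner for arbitrary $\eta$-bounded noise. The reduction does not look at the query space. For instance, it is of no help to know that all noisy moments up to some degree $\Omega(N)$ are exactly those of constant noise with a known rate.

Our second contribution locates the threshold up to a factor $1-o(1)$ in the exponent, for learners that tolerate a negligible violation of orthogonality. For these learners the reduction works up to dimension $2^{N-3N^\beta}$, for every $\beta\in(0,1)$. Simulators of PAC + SQ learners have this tolerance. Thus, if sparse noisy parities are hard, an efficient PAC + SQ learner for halfspaces needs a query space of almost full dimension (Corollary 7.4).

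Our third contribution is the exact exponent of the sample length under the same assumption. Halfspaces of polynomial weight $W$ require $W^{2-o(1)}$ examples in polynomial time, for every query space of dimension $2^{N^{o(1)}}$ (Theorem 7.3). The $N$ coordinate functions attain this exponent (Theorem 3.1).

The reduction has three steps. First, we mix the given examples with synthetic ones whose classes are known. A change in their noise rates, too small to be detected, cancels the low moments of the original noise. Second, we hide the observations behind random integer linear forms, in the spirit of Goldmann, Håstad and Razborov [17]. The noise then has exponentially small correlation with every bounded function in the span of $\mathcal Q$. Third, we remove the remaining correlation by adding a tiny amount of mass. This mass has to lie in the correct class. We must therefore control functions that are bounded on one side of the target halfspace only, which is the main technical point.

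### 1.1. Organization of the paper

Section 2 defines the noise models, and Section 3 gives the upper bound. Section 4 carries out the first two steps of the reduction, and Section 5 the third. They are combined into the main theorem in Section 6. The lower bounds follow in Section 7.

### 1.2. Terminology and notation

Logarithms are binary, and $e(\vartheta):=\exp(2\pi i\vartheta)$. For a finitely supported signed measure $\psi$ we write $\psi(p):=\sum_x\psi(x)p(x)$ and $\|\psi\|_1:=\sum_x|\psi(x)|$. The unit mass at $s$ is denoted by $[s]$. For functions on $\{0,1\}^k$, the inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|_2$ refer to the uniform probability measure. Distances between distributions are total variation distances.

The class $\mathrm{HS}_N(W)$ consists of the functions $\mathbb 1\{w\cdot x\ge\theta\}$ on $\{0,1\}^N$ with integer coefficients and *weight* $\|w\|_1+|\theta|\le W$.

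## 2. Bounded noise orthogonal to a query space

**Definition 2.1.** A *query space* $\mathcal Q$ is a set of functions $\chi:\{0,1\}^N\times\{0,1\}\to[0,1]$. We denote by $\operatorname{span}\mathcal Q$ the linear space spanned by the constant $1$ and all functions $\chi(\cdot,0)$ and $\chi(\cdot,1)$. Its dimension is denoted by $\dim\mathcal Q$.

Given a distribution of $(X,Y)$, a target $g$ and numbers $\nu_0,\nu_1$, we define the *defect measures*
$$\psi_b(x):=\mathbb P(X=x)\,(\nu(x)-\nu_b)\,\mathbb 1\{g(x)=b\}\qquad(b=0,1).\tag{2.1}$$

**Definition 2.2.** Let $0<\eta<1/2$ and $0\le\tau\le1$. The noise model $\mathcal Q^\perp(\eta,\tau)$ admits a distribution if its noise is $\eta$-bounded and there are $\nu_0,\nu_1\in[0,\eta]$ such that
$$|\psi_b(p)|\le\tau\quad\text{for } b=0,1\text{ and all }p\in\operatorname{span}\mathcal Q\text{ with }\|p\|_\infty\le1 .$$

For $\tau=0$, the choice $p=1$ shows that $\nu_b$ is the mean noise rate in class $b$. Hence $\mathcal Q^\perp(\eta,0)$ is the model of [6, Def. 4.7], restricted to $\eta$-bounded noise. Boundedness is the strongest of the small margin conditions used there.

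**Definition 2.3.** An *$(m,\epsilon)$-learner* of a class in a noise model is an algorithm that takes $m$ examples and, for every target in the class and every admitted distribution, returns with probability at least $2/3$ a hypothesis $h$ with
$$\mathbf{err}(h):=\mathbb P(h(X)\ne g(X))\le\epsilon .$$

Hypotheses may be arbitrary circuits. A learner that is run on other distributions is stopped when it exceeds its time bound.

We use two elementary facts. The risk $\mathbf r(h):=\mathbb P(h(X)\ne Y)$ satisfies
$$(1-2\eta)\,\mathbf{err}(h)\le\mathbf r(h)-\mathbf r(g)\le\mathbf{err}(h).\tag{2.2}$$
Moreover, by splitting according to the value of $g$, we obtain for every function $p$
$$\mathbb E\,(Yp(X))=\nu_0\,\mathbb E\,p(X)+(1-\nu_0-\nu_1)\,\mathbb E\,(g(X)p(X))+\psi_0(p)-\psi_1(p).\tag{2.3}$$

## 3. Learning with noise orthogonal to the coordinates

The following upper bound is the benchmark for our lower bounds. It adapts known techniques, namely a loss that is linear in the label [23] (see also [10]) and an unbiased estimate of the label [21].

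**Theorem 3.1.** *Suppose that $\operatorname{span}\mathcal Q$ contains the $N$ coordinates. Then $\mathrm{HS}_N(W)$ has an $(m,\epsilon)$-learner in $\mathcal Q^\perp(\eta,0)$ with*
$$m=O\!\left(\frac{W^2\log(2N/\epsilon)}{(1-2\eta)^4\epsilon^2}\right)$$
*and running time polynomial in $N$ and $m$.*

*Proof.* Let $B$ be the set of affine functions whose coefficient vectors have $\ell_1$-norm at most $3W$. Put
$$\Phi(p):=\mathbb E\big(\max\{|p(X)|,1\}-(2g(X)-1)p(X)\big).$$
The integrand is nonnegative, and it is at least $1$ wherever $\mathbb 1\{p>0\}$ differs from $g$. It vanishes for $p=2(w\cdot x-\theta)+1\in B$. By (2.3), the value $\Phi(p)$ is unchanged if $g(X)$ is replaced by $(Y-\nu_0)/(1-\nu_0-\nu_1)$.

After this replacement, the integrand is $O(1/(1-2\eta))$-Lipschitz in $p(X)$. We apply the contraction lemma and the Rademacher bound for $\ell_1$-balls [25, Chap. 26]. With probability at least $0.9$, the empirical mean differs from $\Phi$ by $O\big(W\sqrt{\log(2N)/m}/(1-2\eta)\big)$, uniformly on $B$.

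Let $\epsilon':=(1-2\eta)\epsilon/2$. Try all pairs $(\nu_0,\nu_1)$ on a grid in $[0,\eta]^2$ whose mesh is a small constant times $(1-2\eta)^2\epsilon'/W$. For each pair, minimize the empirical mean over $B$ by linear programming. For the pair nearest to the true one, the objective is uniformly within $\epsilon'/2$ of $\Phi$, so its minimizer gives error at most $\epsilon'$. Finally, estimate the risks of all candidates within $\epsilon'/2$ on fresh examples, with failure probability $0.1$, and return the best one. By (2.2), its error is at most $\epsilon$. □

## 4. Disguising bounded noise as orthogonal noise

In Sections 4–6 we fix a *source*: a distribution on $\{0,1\}^n\times\{0,1\}$ with target $g=\mathbb 1\{w\cdot x\ge\theta\}\in\mathrm{HS}_n(W_0)$ and an arbitrary $\eta$-bounded noise rate $\nu$. All defect measures in these sections are taken with $\nu_0=\nu_1=\eta/2$.

Given integers $m\ge1$ and $k\ge\max\{n+1,5\}$, put
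$$\gamma:=\frac1{30\sqrt m},\qquad R:=\lceil1000k^4\sqrt m\,\rceil,\qquad M:=7k^2R,\qquad\Lambda:=2001W_0 .\tag{4.1}$$

### 4.1. Cancelling the low moments

**Lemma 4.1.** *There are real numbers $\kappa_1,\dots,\kappa_R$ with $|\kappa_j|\le\gamma/R$ such that every polynomial $F$ of degree at most $k$ satisfies*
$$F(0)-F(1)=\sum_{j=1}^R\kappa_jF(j).$$

*Proof.* It suffices to consider real $F$. Let $S:=\max_{[0,R]}|F|$. Markov's inequality for polynomials [5] gives $|F'|\le2k^2S/R$ on $[0,R]$. Hence $|F|\ge S/2$ on a subinterval of length $R/(4k^2)$, which contains at least $R/(8k^2)$ of the integers $1,\dots,R$. Consequently,
$$|F(0)-F(1)|\le\frac{2k^2S}R\le\frac{32k^4}{R^2}\sum_{j=1}^R|F(j)|\le\frac\gamma R\sum_{j=1}^R|F(j)| .$$
By the Hahn–Banach theorem, the functional $(F(j))_{j}\mapsto F(0)-F(1)$ extends to $(\mathbb R^R,\|\cdot\|_1)$ with norm at most $\gamma/R$. □

Write points of $\mathbb Z^{n+1}$ as $s=(s_0,s')$, and let
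$$G(s):=\mathbb 1\{\Lambda s_0+w\cdot s'\ge\theta\}.$$
For $x\in\{0,1\}^n$ and $b\in\{0,1\}$, define the *ray*
$$s_b(x,j):=\big((2b-1)j,\ (1-j)x\big)\qquad(j=0,1,\dots,R).$$
It starts at $(0,x)$, where $G$ equals $g(x)$. At $j=1$ it passes through the *apex* $(2b-1,0)$, which does not depend on $x$. For $j\ge1$ we have $|w\cdot s'-\theta|\le jW_0<\Lambda j$, and hence $G(s_b(x,j))=b$. So the classes of these points are known even though $g$ is not.

Given $\hat\alpha_0,\hat\alpha_1\in[\eta/4,3\eta/4]$, we generate a distribution $\hat P$ by drawing a source example $(x,y)$ and taking one of five branches.

- *Data branch* (probability $1/7$). Output $(0,x)$ with label $y$.
- *Apex branch $b$* (probability $2/7$ for each $b$). Output $(2b-1,0)$ with label $b$, flipped with probability $\hat\alpha_b$.
- *Ray branch $b$* (probability $1/7$ for each $b$). Choose $j\in\{1,\dots,R\}$ uniformly. Output $s_b(x,j)$ with label $b$, flipped with probability $\eta/2$.

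For the analysis we need an ideal version of $\hat P$. Put
$$d_b(x):=(\nu(x)-\eta/2)\,\mathbb 1\{g(x)=b\},\qquad\alpha_b:=\eta/2-\tfrac12\,\mathbb E\,d_b(X).$$
Since $|d_b|\le\eta/2$, we have $\alpha_b\in[\eta/4,3\eta/4]$. Let $P^\circ$ be generated like $\hat P$, except that the flip probability is $\alpha_b$ in apex branch $b$ and $\eta/2-R\kappa_jd_b(x)$ in ray branch $b$. We call $(\hat\alpha_0,\hat\alpha_1)$ a *good guess* if $|\hat\alpha_b-\alpha_b|\le\eta\gamma$ for both $b$.

**Lemma 4.2.** *The noise of $P^\circ$ with respect to $G$ is $\eta$-bounded, and its defect measures are*
$$\sigma_b=\frac17\,\mathbb E\bigg(d_b(X)\Big([s_b(X,0)]-[s_b(X,1)]-\sum_{j=1}^R\kappa_j[s_b(X,j)]\Big)\bigg).\tag{4.2}$$
*In particular, $\|\sigma_b\|_1\le1$. For a good guess, $\hat P$ and $P^\circ$ have distance at most $\eta\gamma$, and their $m$-fold products have distance at most $1/20$.*

*Proof.* All flip probabilities lie in $[0,\eta]$. Defect measures are additive over the branches, and the three terms of (4.2) are the contributions of the data, apex and ray branches.

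For a good guess, corresponding flip probabilities $p^\circ$ and $\hat p$ in the synthetic branches differ by at most $\eta\gamma$, and $\hat p(1-\hat p)\ge\eta/8$. The Kullback–Leibler divergence of the two coins is at most
$$\frac{(p^\circ-\hat p)^2}{\hat p(1-\hat p)}\le8\eta\gamma^2\le4\gamma^2 .$$
Everything else is generated identically. By the chain rule and Pinsker's inequality, the products have distance at most $\sqrt{2m\gamma^2}<1/20$. □

### 4.2. Hiding the observations

Let $A$ be a random $(n+1)\times k$ matrix with independent entries, uniform on $\{-M,\dots,M\}$. Its rows are indexed by $0,\dots,n$. We *lift* an example $(s,y)$ by choosing $z\in\{0,1\}^k$ uniformly and replacing $s$ by
$$(z,t),\qquad t:=Az+s .$$
The same $A$ is used for all examples. The lifted distributions are denoted by $\hat P_A$ and $P^\circ_A$.

Choose $\ell$ with $2kM\le2^{\ell-1}<4kM$. Then $t$ lies in $T:=\{-2^{\ell-1},\dots,2^{\ell-1}-1\}^{n+1}$. Writing the coordinates of $t$ in two's complement identifies $\Omega:=\{0,1\}^k\times T$ with a Boolean cube of dimension $k+\log|T|$. The lifted target is
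$$g_A(z,t):=G(t-Az).$$
Each coordinate of $t-Az$ is a linear form in the bits whose coefficient vector has $\ell_1$-norm less than $9kM$. Its absolute value is at most $5kM$ on all of $\Omega$. Hence $g_A$ is a halfspace, and
$$\text{weight of }g_A=O(W_0k^7\sqrt m),\qquad\log|T|=O(n\log(km)).\tag{4.3}$$
The noise of $P^\circ_A$ with respect to $g_A$ is $\eta$-bounded. Its defect measures are $\psi_b(z,t)=2^{-k}\sigma_b(t-Az)$. With $\sigma_{b,t}(z):=\sigma_b(t-Az)$, this reads
$$\psi_b(p)=\sum_{t\in T}\langle\sigma_{b,t},\,p(\cdot,t)\rangle.\tag{4.4}$$

**Lemma 4.3.** *For all $b$ and $t$ and every $q:\{0,1\}^k\to\mathbb R$,*
$$\mathbb E_A\langle\sigma_{b,t},q\rangle^2\le2^{1-k}\|q\|_2^2 .$$

*Proof.* For $\xi\in[-1/2,1/2]^{n+1}$, put
$$\hat\sigma_b(\xi):=\sum_s\sigma_b(s)e(-\xi\cdot s),\qquad Z(\xi):=2^{-k}\sum_zq(z)e(-\xi\cdot Az).$$
Fourier inversion gives $\langle\sigma_{b,t},q\rangle=\int\hat\sigma_b(\xi)e(\xi\cdot t)Z(\xi)\,d\xi$. By the Cauchy–Schwarz inequality, it suffices to prove for every $\xi$ that
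$$|\hat\sigma_b(\xi)|^2\,\mathbb E_A|Z(\xi)|^2\le2^{1-k}\|q\|_2^2 .$$

*Case $\|\xi\|_\infty\le k/M$.* The function $j\mapsto e(-\xi\cdot s_b(x,j))$ is a constant of modulus one times $\exp(i\vartheta j)$, where $|\vartheta|\le2\pi(n+1)k/M\le1/R$. On $[0,R]$ it differs from its Taylor polynomial of degree $k$ by at most $1/(k+1)!\le2^{-k}$. By Lemma 4.1, this polynomial contributes nothing to (4.2). Hence $|\hat\sigma_b(\xi)|\le2^{-k}$. Moreover, $|Z(\xi)|\le\|q\|_2$.

*Case $|\xi_i|>k/M$ for some $i$.* Let $J$ be the expectation of $e(\xi\cdot A')$, where $A'$ is a column of $A$. It is a product of normalized Dirichlet kernels, so it is real, and
$$|J|\le\frac1{(2M+1)|\sin\pi\xi_i|}\le\frac1{4k}.$$
The columns are independent and symmetric. Writing $\operatorname{dist}$ for the Hamming distance, we obtain
$$\mathbb E_A|Z(\xi)|^2=4^{-k}\sum_{z,z'}q(z)q(z')J^{\operatorname{dist}(z,z')}\le2^{-k}(1+|J|)^k\|q\|_2^2\le2^{1-k}\|q\|_2^2 .$$
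Moreover, $|\hat\sigma_b(\xi)|\le\|\sigma_b\|_1\le1$. □

**Corollary 4.4.** *For every linear space $V$ of functions on $\Omega$,*
$$\mathbb E_A\sup\{|\psi_b(p)|:p\in V,\ \|p\|_\infty\le1\}\le|T|\sqrt{2^{1-k}\dim V}.$$

*Proof.* The $t$-th term of (4.4) is bounded by the norm of the projection of $\sigma_{b,t}$ onto $\{p(\cdot,t):p\in V\}$. Apply Lemma 4.3 to an orthonormal basis of this space. □

## 5. Making the orthogonality exact

Fix a linear space $V$ of functions on $\Omega$. The mass needed to remove the defect is governed by
$$\Delta_b(A):=\sup\{|\psi_b(p)|:p\in V,\ |p|\le1\text{ on }g_A^{-1}(b)\}.$$
Since $\psi_b$ is supported on $g_A^{-1}(b)$, we have $\Delta_b(A)\le\|\psi_b\|_1\le1$.

**Lemma 5.1.** *Let $\mu:=2(\Delta_0(A)+\Delta_1(A))/\eta$. There is a distribution $P^*_A\ge P^\circ_A/(1+\mu)$ on $\Omega\times\{0,1\}$ whose noise with respect to $g_A$ is $\eta$-bounded and whose defect measures vanish on $V$. Its distance from $P^\circ_A$ is at most $\mu$.*

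*Proof.* By the Hahn–Banach theorem, there is a signed measure $\pi_b$ on $g_A^{-1}(b)$ with $\|\pi_b\|_1=\Delta_b(A)$ and $\pi_b(p)=-\psi_b(p)$ for all $p\in V$. At each point $u$ of class $b$, add mass $2|\pi_b(u)|/\eta$. Give this mass the noise rate $\eta$ if $\pi_b(u)>0$, and the noise rate $0$ otherwise. This adds $\pi_b$ to the defect measure and $\mu$ to the total mass. Now normalize. □

Corollary 4.4 does not bound $\Delta_b(A)$, because $p$ may be arbitrarily large in the other class. We show that, apart from a small set of points, this cannot happen for a random $A$. The small set is supplied by a result of Cohen, Lee, Musco, Musco, Peng and Sidford, stated here for spaces of functions.

**Lemma 5.2** ([8, Lem. 1]). *Let $E$ be a linear space of functions on $\{0,1\}^k$, and let $K>0$. There is a function $\omega:\{0,1\}^k\to[0,1]$, different from $1$ on at most a fraction $(\dim E)/K$ of the points, such that an orthonormal basis $(\varphi_i)$ of $\{\omega q:q\in E\}$ satisfies $\sum_i\varphi_i(z)^2\le K$ for all $z$.*

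For $a\in\{-M,\dots,M\}^k$, define the *cap*
$$H(a):=\{z\in\{0,1\}^k:a\cdot z\ge kM/200\}.$$
A typical cap has exponentially small measure. Nevertheless, it controls all functions of such a space simultaneously.

**Lemma 5.3.** *Let $(\varphi_i)$ be orthonormal with $\sum_i\varphi_i^2\le K$, where $K$ is a power of two, and let $a$ be uniform on $\{-M,\dots,M\}^k$. Except with probability $2/K+K^3\exp(-k/10^6)$, every $q$ in the span of the $\varphi_i$ with $|q|\le1$ on $H(a)$ satisfies $\|q\|_2\le K^2$.*

*Proof.* Call $a$ *bad* if the conclusion fails. For bad $a$, choose $q_a=\sum_i\lambda_i(a)\varphi_i$ with $\|q_a\|_2=1$ and $|q_a|\le K^{-2}$ on $H(a)$. For all other $a$, put $q_a:=0$. In both cases $q_a^2\le K$ everywhere.

Let $u_j$ be the sign of $a_j$, decided by a fair coin if $a_j=0$. Then $u$ is uniform on $\{-1,1\}^k$. Given $a$, $u$ and $\rho\in[0,1]$, draw the bits $z_j$ independently such that $2z_j-1$ has mean $\rho u_j$. Define
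$$f(\rho):=\mathbb E\,q_a(z)^2 .$$
Then $f(0)$ is the probability that $a$ is bad.

We first bound the coefficients of $f$. For $S\subseteq\{1,\dots,k\}$, let $\chi_S(z):=\prod_{j\in S}(2z_j-1)$ and $u_S:=\prod_{j\in S}u_j$. Expanding $q_a^2$ in the basis $(\chi_S)$ gives $f(\rho)=\sum_Sf_S\rho^{|S|}$, where
$$f_S=\sum_{i,i'}\mathbb E\big(\lambda_i(a)\lambda_{i'}(a)u_S\big)\,\langle\varphi_i\varphi_{i'},\chi_S\rangle .$$
Both $(u_S)$ and $(\chi_S)$ are orthonormal systems. The Cauchy–Schwarz inequality over the triples $(S,i,i')$, followed by Bessel's inequality, yields
$$\sum_S|f_S|\le\Big(\mathbb E\big(\textstyle\sum_i\lambda_i(a)^2\big)^2\Big)^{1/2}\,\big\|\sum_i\varphi_i^2\big\|_2\le K.\tag{5.1}$$

Next let $\rho\in I:=[1/36,1/4]$. The products $a_jz_j$ are independent, lie in $[-M,M]$, and have mean $\rho\,\mathbb E|a_j|/2\ge M/144$. By Hoeffding's inequality, $z\notin H(a)$ with probability at most $\exp(-k/10^6)$. Hence
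$$0\le f(\rho)\le K^{-4}+K\exp(-k/10^6)\qquad(\rho\in I).$$

Finally, truncate $f$ at degree $2\log K$. This does not change $f(0)$, and by (5.1) it changes $f$ on $I$ by at most $K^{-3}$. The affine map from $I$ onto $[-1,1]$ sends $0$ to $-5/4$. By the extremal property of Chebyshev polynomials [5], a polynomial of degree at most $r$ that is bounded by $1$ on $[-1,1]$ has absolute value at most $(2^r+2^{-r})/2\le2^r$ at $-5/4$. Therefore
$$f(0)\le K^2\big(K^{-4}+K^{-3}+K\exp(-k/10^6)\big)\le2/K+K^3\exp(-k/10^6).\qquad\square$$

The pattern of averaging to a univariate polynomial and truncating it by a norm bound is borrowed from communication complexity, in particular from Razborov [24].

**Lemma 5.4.** *Let $D:=2^{\lfloor k/10^7\rfloor}$. If $\dim V\le D$ and $|T|\le D$, then $\mathbb E_A\,\Delta_b(A)\le8/D$ for $b=0,1$.*

*Proof.* Let $E$ be spanned by all slices $p(\cdot,t)$ with $p\in V$ and $t\in T$. Then $\dim E\le D^2$. Apply Lemma 5.2 with $K:=D^3$. The resulting $\omega$ and $(\varphi_i)$ do not depend on $A$. Let $a$ be row $0$ of $A$. Call $(z,t)$ *regular* if $\omega(z)=1$ and $|t_0|\le kM/400$.

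*Irregular points.* If $|p|\le1$ on $g_A^{-1}(b)$, the irregular points contribute to $|\psi_b(p)|$ at most their mass under $|\psi_b|$. On the support of $\sigma_b$ we have $|s_0|\le R\le kM/800$. So an irregular point in the support of $\psi_b$ has $\omega(z)\ne1$ or $|a\cdot z|>kM/800$. By Hoeffding's inequality, the expected mass of these points is at most
$$1/D+2\exp\big(-k/(2\cdot800^2)\big)\le3/D .$$

*Caps inside the classes.* Suppose that $|t_0|\le kM/400$ and $z\in H(a)$, and let $s:=t-Az$. Then $s_0\le-kM/400$, whence
$$\Lambda s_0<-5kMW_0\le-|w\cdot s'-\theta| .$$
Thus $g_A(z,t)=0$. In the same way, $z\in H(-a)$ implies $g_A(z,t)=1$.

Apply Lemma 5.3 to $a$ if $b=0$, and to $-a$ if $b=1$. The exceptional event has probability at most $2/D^3+D^9\exp(-k/10^6)\le3/D$, and on it we use $\Delta_b(A)\le1$. Outside this event, every $p\in V$ with $|p|\le1$ on $g_A^{-1}(b)$ satisfies
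$$\|\omega\,p(\cdot,t)\|_2\le K^2\quad\text{whenever }|t_0|\le kM/400 .$$

*Regular points.* At these points $p$ equals $\omega p$. Expanding $\omega\,p(\cdot,t)$ in the basis $(\varphi_i)$, we see that they contribute to $|\psi_b(p)|$ at most
$$K^2\sum_{t\in T}\Big(\sum_i\big\langle\sigma_{b,t},\mathbb 1\{\omega=1\}\varphi_i\big\rangle^2\Big)^{1/2}.$$
This bound does not depend on $p$. By Lemma 4.3, its expectation is at most $D^6\cdot D\cdot(D^2\,2^{1-k})^{1/2}\le2/D$. The three contributions add up to at most $8/D$. □

## 6. Simulating learners for orthogonal noise under arbitrary bounded noise

Let $L$ be an $(m,\epsilon)$-learner of $\mathrm{HS}_N(W)$ in $\mathcal Q^\perp(\eta,\tau)$. We assume one of the following two conditions, in which $C$ is a sufficiently large absolute constant.

**(A)** There is an integer $k$ with
$$C\big(\log\dim\mathcal Q+n\log(km/\eta)\big)\le k\le N/2\qquad\text{and}\qquad W\ge CW_0k^7\sqrt m .$$

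**(B)** We have $\tau>0$,
$$\log\dim\mathcal Q+2\log(1/\tau)+Cn\log(2Nm)\le N\qquad\text{and}\qquad W\ge CW_0N^7\sqrt m .$$

Under (B), let $\ell^*$ be the value of $\ell$ that belongs to the parameter $N$ in place of $k$, and set $k:=N-(n+1)\ell^*$. In both cases (4.3) shows that $k\ge\max\{n+1,5\}$, that $k+\log|T|\le N$, and that $g_A$ has weight at most $W$. We regard $\Omega$ as a subcube of $\{0,1\}^N$ by padding with zeros, and let $V$ be the restriction of $\operatorname{span}\mathcal Q$ to $\Omega$.

We claim that, with probability at least $0.99$ over $A$, the model $\mathcal Q^\perp(\eta,\tau)$ admits for the target $g_A$ a distribution $P^*_A$ such that
$$P^*_A\ge P^\circ_A/2\qquad\text{and}\qquad P^*_A\text{ has distance at most }\tfrac1{100m}\text{ from }P^\circ_A.\tag{6.1}$$

Under (A), the number $D$ of Lemma 5.4 is at least $\max\{\dim V,|T|,10^6m/\eta\}$. The quantity $\mu$ of Lemma 5.1 has expectation at most $32/(\eta D)$. Hence $\mu\le1/(100m)$ with probability at least $0.99$, and Lemma 5.1 supplies $P^*_A$.

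Under (B), the bound in Corollary 4.4 is at most
$$2^{3(n+1)\ell^*/2}\sqrt{2^{1-N}\dim\mathcal Q}\le\tau/200 .$$
So $P^\circ_A$ itself is admitted with probability at least $0.99$. This proves the claim.

As in [6], the simulator first produces a list of candidates and then minimizes the empirical risk.

*Selection part.* Draw $A$ and $m$ source examples. For each of the $O(m)$ pairs $(\hat\alpha_0,\hat\alpha_1)$ on a grid of mesh $\eta\gamma$ in $[\eta/4,3\eta/4]^2$, transform the source examples into examples from $\hat P_A$, and run $L$ on them. From the output $h$ and a fresh uniform $z\in\{0,1\}^k$, form the candidate
$$h_z(x):=h\big(z,\ Az+(0,x)\big).$$

Consider a good guess. By Lemma 4.2 and (6.1), the hypothesis $h$ has error at most $\epsilon$ under $P^*_A$ with probability at least
$$0.99\,(2/3-1/20-1/100)\ge0.6 .$$
Its error is then at most $2\epsilon$ under $P^\circ_A$, and hence at most $14\epsilon$ in the data branch. The latter error is the mean of $\mathbf{err}(h_z)$ over $z$. Thus, with probability at least $0.3$, some candidate has error at most $28\epsilon$ on the source. Five independent repetitions raise this probability above $0.8$.

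*Minimization part.* Using $O(\epsilon^{-2}\log(2m))$ fresh examples, estimate the risks of all candidates within $\epsilon/2$, with failure probability $0.1$. Return the best candidate. By (2.2), its error is at most $29\epsilon/(1-2\eta)$.

We have proved our main result.

**Theorem 6.1.** *Let $\mathcal Q$ be any query space on $\{0,1\}^N$, and let $L$ be an $(m,\epsilon)$-learner of $\mathrm{HS}_N(W)$ in $\mathcal Q^\perp(\eta,\tau)$. If $n$ and $W_0$ satisfy (A) or (B), then $\mathrm{HS}_n(W_0)$ has an*
$$\Big(O\big(m+\epsilon^{-2}\log(2m)\big),\ \frac{29\epsilon}{1-2\eta}\Big)\text{-learner}$$
*under arbitrary $\eta$-bounded noise. This learner calls $L$ only $O(m)$ times, has polynomial overhead, and does not access $\mathcal Q$.*

Condition (A) allows $\tau=0$, which is the model of [6]. The proof uses the guarantee of $L$ only for $\nu_0=\nu_1=\eta/2$, so the learner may be told these rates.

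The theorem also covers the piecewise orthogonal (CPPO) noise of [6, Sect. 7] with a known partition. Apply it to the products of the members of $\operatorname{span}\mathcal Q$ with the indicators of the blocks of the input space. This multiplies the dimension by at most the number of blocks.

## 7. Bounding dimension and sample length from below

A *$d$-sparse equation* in $v$ variables consists of a uniformly random tuple $(i_1,\dots,i_d)$ of distinct indices and a sign. In the *random case* the sign is uniform. In the *planted case* it is $\zeta_{i_1}\cdots\zeta_{i_d}$, flipped with probability $\delta$, where $\zeta\in\{-1,1\}^v$ is uniform and common to all equations. We use the following form of the sparse noisy parity assumption; see [1, 3].

**Assumption 7.1.** For all $\delta\in(0,1/2)$ and $a>0$ there is an odd $d$ such that no randomized polynomial time algorithm, given $v^a$ equations, distinguishes the two cases with advantage $1/2$ for all large $v$.

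As a source we need hard instances of Massart noise that are Boolean and have small weight. The next lemma is only a tool for this purpose. Its proof, given in the appendix, follows the ideas of [7, 16] and uses an indicator encoding of constraints in the spirit of [9].

**Lemma 7.2.** *Under Assumption 7.1, for all $\eta\in(0,1/2)$ and $a>0$ there is an $\epsilon_0>0$ such that $\mathrm{HS}_n(n)$ has no polynomial time $(n^a,\epsilon_0)$-learner under $\eta$-bounded noise.*

**Theorem 7.3.** *There is an absolute constant $c>0$ such that, under Assumption 7.1, for all $\eta\in(0,1/2)$, $a>0$ and $\beta\in(0,1]$ there is an $\epsilon>0$ with the following properties for every sequence $(\mathcal Q_N)$ of query spaces.*

1. *If $\dim\mathcal Q_N\le2^{cN^\beta}$, then $\mathrm{HS}_N(N^{a+8\beta})$ has no polynomial time $(N^{2a},\epsilon)$-learner in $\mathcal Q_N^\perp(\eta,0)$.*
2. *If $\beta<1$ and $\dim\mathcal Q_N\le2^{N-3N^\beta}$, then $\mathrm{HS}_N(N^{a+8})$ has no polynomial time $(N^{2a},\epsilon)$-learner in $\mathcal Q_N^\perp(\eta,2^{-N^\beta})$.*

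*The dimension bounds are needed only for large $N$.*

*Proof.* Given $n$, put $N:=\lceil n^{2/\beta}\rceil$, $m:=\lceil N^{2a}\rceil$ and $W_0:=n\le N^{\beta/2}$. Let $c:=1/(4C)$. For large $n$, condition (A) holds in the first case with $k:=\lfloor N^\beta/2\rfloor$, and condition (B) holds in the second case. Let $\epsilon_0$ be given by Lemma 7.2 for the exponent $4a/\beta+1$, and put $\epsilon:=(1-2\eta)\epsilon_0/29$. A learner as in the statement would then contradict Lemma 7.2 by Theorem 6.1. □

Since $a$ is arbitrary, the first part with $\beta=1$ excludes efficient PAC learning of halfspaces in the orthogonal noise model for every query space of dimension at most $2^{cN}$.

For small $\beta$, the first part matches Theorem 3.1. Let $W$ be any fixed positive power of $N$, and let $\dim\mathcal Q_N=2^{N^{o(1)}}$. Then for every $\alpha>0$ there is a constant error that no polynomial time learner of $\mathrm{HS}_N(W)$ reaches with $W^{2-\alpha}$ examples.

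**Corollary 7.4.** *Under Assumption 7.1, the query spaces of every efficient PAC + SQ learner of halfspaces over $\{0,1\}^N$, in the sense of [6, Def. 4.6], satisfy $\dim\mathcal Q_N>2^{N-N^\beta}$ for infinitely many $N$, for every $\beta\in(0,1)$.*

*Proof.* Fix $\eta$, and let $\tau:=2^{-N^{\beta/2}}$. We check that the simulation of [6] works in $\mathcal Q_N^\perp(\eta,\tau)$. For $\chi\in\mathcal Q_N$ and $p:=\chi(\cdot,1)-\chi(\cdot,0)$,
$$\mathbb E\,\chi(X,g(X))=\mathbb E\,\chi(X,0)+\mathbb E\,(g(X)p(X)).$$
By (2.3), the last term is determined by $\nu_0$, $\nu_1$, $\mathbb E\,p(X)$ and $\mathbb E(Yp(X))$, up to the negligible error $2\tau/(1-2\eta)$. A conditional query is a quotient of two expectations that are determined in this way. Its denominator is bounded below, unless a constant hypothesis is already accurate enough.

So we guess $\nu_0$ and $\nu_1$ on a grid of polynomial size and answer each query from fresh examples. We then minimize the empirical risk over the resulting hypotheses and the two constants. For every fixed $\epsilon$, this is a polynomial time $(N^{2a},\epsilon)$-learner for large $N$, with $a$ independent of $\epsilon$. Now apply the second part of Theorem 7.3 with $\beta/2$. □

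For algorithms that access the noisy data by statistical queries, no assumption is needed. The queries in the next theorem are arbitrary and need not belong to $\mathcal Q_N$.

**Theorem 7.5.** *Both parts of Theorem 7.3 hold unconditionally if the learners are replaced by algorithms of unlimited running time that see the data only through $N^{O(1)}$ adaptively chosen expectations $\mathbb E\,\chi(X,Y)$, with $0\le\chi\le1$, each answered within $N^{-a}$.*

*Proof.* Choose $N$, $m$ and $k$ as in the proof of Theorem 7.3. Use the planted source of the appendix with an odd $d>4a/\beta+2$. Take $\epsilon_0$ and $\Gamma$ from there, and put $\epsilon:=\epsilon_0/28$.

For a function of one equation with values in $[0,1]$, consider its planted expectation minus its random expectation. This difference is a multilinear form $F(\zeta)$ of degree $d$ with coefficients of absolute value at most $1/\binom vd$. Hence $\|F\|_2=O(n^{-d/2})=O(N^{-a}/n)$. The hypercontractive inequality $\|F\|_j\le(j-1)^{d/2}\|F\|_2$ for $j\ge2$ [22, Chap. 9] gives
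$$\mathbb P_\zeta\big(|F(\zeta)|>N^{-a}/2\big)=n^{-\omega(1)}.\tag{7.1}$$

Run the selection part of Section 6 once, answering each query by the exact value it would have under $\hat P_A$ in the random case. All queries and candidates are then independent of $\zeta$. For fixed $A$ and a fixed guess, a lifted example is a randomized function of one equation. So by (7.1), with probability $1-o(1)$, all answers are within $N^{-a}/2$ of their planted values, and all candidates satisfy $|\Gamma(h_z)|\le N^{-a}$.

For a good guess and $A$ as in (6.1), the planted $\hat P_A$ has distance at most $\eta\gamma+1/(100m)\le N^{-a}/2$ from $P^*_A$. The answers are therefore legal for $P^*_A$, except with probability $o(1)$. As in Section 6, a correct algorithm would produce a candidate of error at most $\epsilon_0$ with probability at least $0.3-o(1)$. Such a candidate has $\Gamma(h_z)\ge4^{-d}/2$ by (A.1), a contradiction. □

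## 8. Concluding remark

For learners that tolerate a negligible violation of orthogonality, the dimension at which halfspaces become efficiently learnable is $2^{(1-o(1))N}$, under Assumption 7.1. For exact orthogonality we have determined it only as $2^{\Theta(N)}$, and our constant $c$ is very small. The loss occurs in Section 5. We do not know whether a learner can exploit exact orthogonality to a space of dimension $2^{c'N}$ for some $c'<1$.

## Appendix. Proof of Lemma 7.2

Let $\delta:=\eta^2/4$, let $d$ be odd, and let $n:=4dv$. An observation is a tuple of $2d$ literals on distinct variables. It is encoded by $n$ bits, one for each pair of a position and a literal. Given $\zeta$, let $g$ equal $1$ if all literals of the tuple are true. Equivalently, the bits that belong to false literals sum to at most $0$. Hence $g\in\mathrm{HS}_n(n)$.

We generate an example as follows. With probability $\eta/2$, output a uniform tuple with label $1$. Otherwise take an equation, and give its $d$ variables uniform signs subject to their product being the negative of the sign of the equation. Append $d$ uniform literals on further distinct variables, permute the $2d$ literals randomly, and output the tuple with label $0$.

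In the random case, the tuple is independent of the label. In the planted case, let $u\in\{-1,1\}^{2d}$ list the values of the literals, with $1$ meaning true. Given label $0$, the tuple has density
$$1-(1-2\delta)\Psi(u)$$
with respect to the uniform distribution, where $\Psi(u)$ is the mean of $\prod_{l\in S}u_l$ over all $d$-element sets $S$ of positions.

If $g=1$, the density is $2\delta$, so the noise rate is at most $2\delta/(\eta/2)=\eta$.

If $g=0$, we claim that $\Psi(u)\le1/2$. If all entries of $u$ are $-1$, then $\Psi(u)=-1$, because $d$ is odd. Otherwise choose two positions with different entries. With probability $d/(2d-1)>1/2$, the set $S$ contains exactly one of them, and exchanging the two shows that these sets contribute zero in total. This proves the claim. The density is thus at least $1/2$, and the noise rate is at most
$$\frac{\eta/2}{\eta/2+(1-\eta/2)/2}\le\eta .$$
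So the planted source has $\eta$-bounded noise.

Define
$$\Gamma(h):=\mathbb P(h(X)=1\mid Y=1)-\mathbb P(h(X)=1\mid Y=0).$$
In the random case $\Gamma$ vanishes identically. In the planted case $\Gamma(g)=(1-2\delta)4^{-d}\ge\frac78\,4^{-d}$. Both labels have probability at least $\eta/2$, so $|\Gamma(h)-\Gamma(g)|\le4\,\mathbf{err}(h)/\eta$. With $\epsilon_0:=\eta\,4^{-d}/16$, it follows that
$$\mathbf{err}(h)\le\epsilon_0\quad\Longrightarrow\quad\Gamma(h)\ge4^{-d}/2.\tag{A.1}$$

Now let $d$ be given by Assumption 7.1 for $\delta$ and the exponent $a+1$. Run a polynomial time $(n^a,\epsilon_0)$-learner, and estimate $\Gamma$ of its output from a constant number of further examples. For large $v$, this uses at most $v^{a+1}$ equations and distinguishes the two cases with advantage greater than $1/2$, a contradiction. □
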